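# Point Sets Whose Triangulations Are All Near-Linear, with Applications to Smoothed Delaunay Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

A set of $n$ points in $\mathbb R^3$ can have triangulations with $\Theta(n^2)$ tetrahedra. In 1990, Edelsbrunner, Preparata and West asked how small the *largest* triangulation of a point set in general position can be. The best previous upper bound we know of is Brass's $O(n^{5/3})$. We prove a bound of $O(n\log^9 n)$, and of $O(n\log^{d^2}n)$ in every fixed dimension $d\ge3$. This matches the linear lower bound up to the polylogarithmic factor. The bound holds with high probability for uniformly random points, simultaneously for all their triangulations, regular or not. It extends to points generated by an adaptive $\sigma$-smoothed adversary. We apply the method to two classical Delaunay algorithms. On smoothed inputs, Lawson's algorithm makes a near-linear number of flips from every starting triangulation and under every flipping rule. Incremental construction creates a near-linear number of simplices under every insertion order.

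## 1 Introduction

Triangulations are the standard way to divide a geometric domain into simple pieces, in mesh generation, interpolation and volume computation. In the plane, Euler's formula fixes their size. In higher dimensions, size depends on the choices made. The same $n$ points in $\mathbb R^3$ may have one triangulation with $O(n)$ tetrahedra and another with $\Omega(n^2)$.

Edelsbrunner, Preparata and West [EPW90] asked whether large triangulations can be avoided by choosing the points well. Their *MinMax triangulation problem*, also recorded in [BMP05], is to determine

$$R_d(n)=\min_{P}\ \max_{\mathcal T}\ |\mathcal T| .$$

Here $P$ ranges over $n$-point sets in general position in $\mathbb R^d$, $\mathcal T$ ranges over the triangulations of $P$, and $|\mathcal T|$ counts $d$-simplices. The known lower bounds are linear. Brass [Bra05] proved $R_3(n)=O(n^{5/3})$, and his exponent in higher dimensions grows linearly with $d$.

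Our starting point is an argument of Mirfakhar, Balcan and Beyhaghi [MBB26] about unbalanced search trees. They show that $n$ numbers drawn adaptively from densities bounded by $\sigma$ set $O(\sqrt{\sigma n})$ records in expectation. Each record uses up the interval between the old maximum and the new one. These intervals are disjoint, so they share a budget of total length one, and the density bound keeps most of them from being very short.

The simplices of a triangulation also share a budget, the volume of the domain. The difficulty is that the triangulation is chosen *after* the points are seen. A random set spans many simplices of volume polynomially smaller than $1/n$, and a triangulation may use them at almost no cost.

We overcome this with two observations. First, a flat simplex confines one vertex to a small region determined by the others, so a random set contains no large cluster of flat simplices built on one another. Second, a small cluster must expose a large facet, and a triangulation has to place another simplex against that facet. Following such facets leads from every flat simplex to one that does use up volume. Our contributions are as follows.

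- **The MinMax problem up to logarithmic factors.** For every fixed $d\ge3$, we prove $R_d(n)=O(n\log^{d^2}n)$. (Theorem 5.1 and Corollary 5.2)
- **Smoothed complexity of Lawson's algorithm.** For $n$ planar points from an adaptive $\sigma$-smoothed adversary, every execution makes $O(\sigma n\log^{10}(\sigma n))$ flips with high probability. The worst case is $\Theta(n^2)$. (Theorem 6.2)
- **Incremental construction without shuffling.** In every fixed dimension, all insertion orders create $O(\sigma n\operatorname{polylog}(\sigma n))$ Delaunay simplices with high probability. (Theorem 6.3)

These results show that the growth exponent of $R_d(n)$ is $1$ in every dimension. They do not decide whether $R_d(n)=O(n)$.

### 1.1 Overview of Results and Techniques

**Thin and Thick Simplices.** Around each potential facet we place a prism, its *zone*, whose probability is slightly below one over the sample size. A simplex is *thin* if each of its large facets has the opposite vertex in its zone. All other simplices are *thick*. A thick simplex takes a definite share of the budget, so there are few of them.

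**Small Closures.** Start from the vertices of any simplex and repeatedly add sample points that lie in zones spanned by the current points. A first-moment calculation shows that this process stops after logarithmically many steps. This is a property of the points alone, so no union bound over triangulations is needed.

**Charging through Large Facets.** We direct each thin simplex to its neighbors across its large facets. All simplices that can reach a given simplex have their vertices in its closure. A projection argument shows that every simplex can reach a thick simplex or the boundary.

**A Budget for Histories.** After lifting to a paraboloid, the history of a Delaunay algorithm becomes a family of simplices with disjoint interiors in one higher dimension. We weight volume by the inverse height above the paraboloid. The total budget is then logarithmic, and the same charging applies.

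**Organization.** Section 2 discusses earlier work and Section 3 gives the model. Section 4 develops the charging framework. Sections 5 and 6 apply it to triangulations and to Delaunay algorithms. The appendix contains the full proofs.

## 2 Related Work

The largest triangulations of $n$ points in $\mathbb R^d$ have $\Theta(n^{\lceil d/2\rceil})$ simplices [DRS10]. Every triangulation of a cubical lattice has linear size, because lattice simplices have volume at least $1/d!$. The lattice is not in general position, however, and perturbing it creates flat simplices. Brass [Bra05], the closest predecessor of our main result, controls these to obtain his $O(n^{5/3})$ bound. Erickson [Eri05] shows that some arbitrarily small perturbations admit triangulations of size $\Omega(n^{4/3})$. On the other side, Aichholzer et al. [AFH+14] prove $R_d(n)\ge dn+\Omega(\log n)$ for $d\ge 3$.

Much more is known about particular structures on random points. Delaunay triangulations of uniform samples from a ball have linear expected size [Dwy91]. Devillers et al. [DGGT15] bound the smoothed complexity of convex hulls. These analyses use an empty ball or halfspace that certifies each face. An arbitrary triangulation supplies no such certificate. It need not even be regular, that is, the projection of a lower convex hull.

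Lawson's algorithm [Law77] makes $O(n^2)$ flips, and some pairs of triangulations are $\Omega(n^2)$ flips apart [HNU99]. The classical guarantees for incremental construction require a random insertion order [CS89, GKS92]. We know of no earlier near-linear bound covering all starting triangulations, or all insertion orders, even for uniform points. The lifting map is standard [ES86], and flips were viewed as tetrahedra and counted through volume by Sleator, Tarjan and Thurston [STT88].

Several other ideas in our proof have precedents. We take the budget argument from [MBB26], but use none of its theorems. Kelner and Spielman [KS06] use a related argument for the edges of a polygon. Work on sliver removal uses the fact that only a small region of apexes makes a given facet into a flat simplex [ELM+00]. Bounding linked sequences of unlikely steps is familiar from the smoothed analysis of local search [ERV14]. Our reduction from adaptive to uniform samples is a version of the coupling of Haghtalab, Roughgarden and Shetty [HRS24].

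## 3 Model: Adversarial Triangulations of Smoothed Point Sets

A set in $\mathbb R^D$ is in *general position* if any $D+1$ or fewer of its points are affinely independent. We write $\operatorname{vol}$ for $D$-dimensional volume and $\operatorname{area}$ for $(D-1)$-dimensional volume. We consider two kinds of families of simplices.

1. **Triangulations.** A triangulation of a finite set $P$ is a geometric simplicial complex with vertices in $P$ and union $\operatorname{conv}P$. We identify it with its set of $D$-simplices. It need not use every point, which only strengthens our upper bounds.
2. **Packings.** A packing $\mathcal F$ is a finite family of nondegenerate $D$-simplices with pairwise disjoint interiors. A facet of a member is *free* if it is a facet of no other member. We write $\operatorname{free}(\mathcal F)$ for the number of free facets. Every other facet belongs to exactly two members, which lie on opposite sides of it.

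A triangulation is a packing whose free facets lie on the boundary of the hull.

We use the standard *placing* operation [DRS10]. Given a triangulation and a new point outside its hull, join the point to every boundary facet visible from it. The result triangulates the enlarged hull and contains all the old simplices.

**Smoothed Adversaries.** Let $\sigma\ge1$. For $t=1,\dots,n$, an *adaptive $\sigma$-smoothed adversary* sees $x_1,\dots,x_{t-1}$ and chooses a density $g_t\le\sigma$ on $[0,1]^d$. The point $x_t$ is then drawn from $g_t$. Triangulations, flips and insertion orders may be chosen afterwards, with knowledge of all the points.

**Lemma 3.1 (Coupling).** *Let $N=\lceil2\sigma n\rceil$. The adversary's points can be coupled with a set $U$ of $N$ independent uniform points in $[0,1]^d$ so that $\{x_1,\dots,x_n\}\subseteq U$ with probability at least $1-e^{-n/4}$.*

**Conventions.** Fix any constant $a\ge1$. Implied constants depend only on $a$ and the dimension, and sample sizes are at least $d+2$.

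## 4 Our Framework: Charging Thin Simplices to Thick Ones

Let $D\ge3$, and let $\mu$ be a probability measure on $\mathbb R^D$ that vanishes on every hyperplane. Let $U$ consist of $N\ge D+1$ independent samples from $\mu$. Let $A$ be a fixed set of at most $D+1$ affinely independent *anchor* points. Almost surely $U\cup A$ is in general position. Set

$$s=\lceil(D+1+a)\log_2N\rceil,\qquad k=s+2D+2,\qquad m=2k^{D-1},$$

$$\lambda=(D+1)m,\qquad \kappa=2\,D!\,(2\lambda)^{D-1},\qquad \eta=\frac1{2Nk^D}.$$

Since $(D-1)+(D-1)^2+D=D^2$, these parameters satisfy

$$\frac{m\kappa}{\eta}=O\big(N\log^{D^2}N\big).\tag{1}$$

### 4.1 Zones and Thin Simplices

Let $f$ be a $(D-1)$-simplex with vertices $v_1,\dots,v_D$. For $h\ge0$, let $\Pi(f,h)$ be the prism of points within distance $h$ of the hyperplane of $f$ whose orthogonal projection onto that hyperplane lies in

$$f^{\lambda}=\Big\{\sum_i\beta_iv_i:\ \sum_i\beta_i=1,\ |\beta_i|\le\lambda\text{ for all }i\Big\}.$$

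**Definition 1 (Zone).** The *zone* $Z(f)$ is the union of the prisms $\Pi(f,h)$ with $\mu(\Pi(f,h))\le\eta$.

The prisms are nested, so $\mu(Z(f))\le\eta$. The zone depends on the vertices of $f$ and on no other sample point.

**Definition 2 (Thin and Thick).** A facet of a $D$-simplex $T$ is *major* if its area is at least $1/\lambda$ times that of the largest facet of $T$. The simplex is *thin* if, for every major facet $f$, the vertex opposite $f$ lies in $Z(f)$. Otherwise it is *thick*.

**Lemma 4.1 (Thick Simplices Occupy Volume).** *Every thick simplex $T$ lies in a convex body $\Pi$ with $\mu(\Pi)>\eta$ and $\operatorname{vol}\Pi\le\kappa\operatorname{vol}T$.*

### 4.2 Closures of Vertex Sets

**Definition 3 (Closure).** For $S\subseteq U\cup A$, the *closure* $\operatorname{cl}(S)$ is the smallest set $C$ with $S\cup A\subseteq C\subseteq U\cup A$ such that $U\cap Z(f)\subseteq C$ whenever $f$ is spanned by $D$ points of $C$.

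**Lemma 4.2 (Closures Are Small).** *With probability at least $1-N^{-a}$, every $S\subseteq U\cup A$ with $|S|\le D+1$ satisfies $|\operatorname{cl}(S)|\le k$.*

### 4.3 The Charging Theorem

Let $\operatorname{thick}(\mathcal F)$ be the number of thick members of a packing $\mathcal F$.

**Theorem 4.3.** *With probability at least $1-N^{-a}$, every packing $\mathcal F$ with vertices in $U\cup A$ satisfies*

$$|\mathcal F|\le m\big(\operatorname{thick}(\mathcal F)+\operatorname{free}(\mathcal F)\big).$$

The parameters reflect two deterministic facts. A packing on $k$ vertices has at most $m$ members, and a nonempty packing with at most $m$ members has a free major facet. The choice is not circular. Increasing $\lambda$ widens the prisms but leaves the probability bound $\eta$ unchanged, so $k$ does not depend on $\lambda$. The proofs are in Appendix B.

## 5 Near-Linear Triangulations for $\mu$ Uniform on the Cube

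For the uniform measure we have $\mu(\Pi)\le\operatorname{vol}\Pi$, so each thick simplex has volume greater than $\eta/\kappa$. Anchors surrounding the cube let us reduce the number of free facets to a constant. Appendix C combines these facts to prove our main theorem.

**Theorem 5.1 (All Triangulations Are Near-Linear).** *Let $d\ge3$, and let $U$ consist of $N$ independent uniform points in $[0,1]^d$. With probability at least $1-N^{-a}$, every triangulation of every subset of $U$ has $O(N\log^{d^2}N)$ simplices.*

A uniform sample is almost surely in general position, so the theorem bounds $R_d$ from above. Placing the points of any set in lexicographic order gives a triangulation with at least $n-d$ simplices.

**Corollary 5.2 (MinMax Triangulations).** *For every fixed $d\ge3$,*

$$n-d\le R_d(n)=O\big(n\log^{d^2}n\big).$$

Since Theorem 5.1 covers all subsets, Lemma 3.1 transfers it to smoothed inputs.

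**Corollary 5.3.** *Let $d\ge3$. With probability $1-O(n^{-a})$, every triangulation of $n$ points from an adaptive $\sigma$-smoothed adversary has $O(\sigma n\log^{d^2}(\sigma n))$ simplices.*

## 6 Smoothed Delaunay Algorithms for $\mu$ on the Paraboloid

Let $d\ge2$, and write $\hat x=(x,\|x\|^2)\in\mathbb R^{d+1}$ for the lift of $x$. The Delaunay triangulation of $P$ is the projection of the lower hull of $\hat P$ [ES86]. The law of a lifted point has no density in $\mathbb R^{d+1}$, so we replace volume by a weighted budget.

**Theorem 6.1 (Lifted Packings).** *Let $U$ consist of $N$ independent uniform points in $[0,1]^d$, and let $c_d=(d+1)^2+1$. With probability $1-O(N^{-a})$, both of the following hold.*

1. *Every packing $\mathcal F$ in $\mathbb R^{d+1}$ with vertices in $\hat U$ has $O\big(N\log^{c_d}N+\operatorname{free}(\mathcal F)\log^dN\big)$ members.*
2. *Every triangulation of every subset of $\hat U$ has $O(N\log^{c_d}N)$ simplices.*

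Lifted points are in convex position. Hence the MinMax value remains near-linear when the points must be the vertices of a convex polytope.

**Lawson's Algorithm.** An interior edge of a planar triangulation is *illegal* if the circumcircle of one adjacent triangle encloses the remaining vertex of the other. The two triangles then form a convex quadrilateral, and a *flip* replaces the edge by the other diagonal. Lawson's algorithm flips illegal edges in any order and ends at the Delaunay triangulation [Law77].

**Theorem 6.2 (Number of Flips).** *Let $P$ consist of $n$ planar points from an adaptive $\sigma$-smoothed adversary. With probability $1-O(n^{-a})$, every execution of Lawson's algorithm, from every triangulation with vertex set $P$, makes $O(\sigma n\log^{10}(\sigma n))$ flips. The flip graph of $P$ has diameter bounded by the same quantity.*

**Incremental Construction.** This algorithm inserts points one at a time and maintains their Delaunay triangulation. We bound the number of simplices it creates. The cost of point location is separate.

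**Theorem 6.3 (Arbitrary Insertion Orders).** *Let $P$ consist of $n$ points in $[0,1]^d$ from an adaptive $\sigma$-smoothed adversary. With probability $1-O(n^{-a})$, for every ordering of $P$, the Delaunay triangulations of all its prefixes together contain $O(\sigma n\log^{c_d}(\sigma n))$ distinct simplices.*

The proofs are in Appendix D.

## References

[AFH+14] O. Aichholzer, R. Fabila-Monroy, T. Hackl, C. Huemer and J. Urrutia. Empty monochromatic simplices. *Discrete Comput. Geom.*, 2014.

[BMP05] P. Brass, W. Moser and J. Pach. *Research Problems in Discrete Geometry*. Springer, 2005.

[Bra05] P. Brass. On the size of higher-dimensional triangulations. In *Combinatorial and Computational Geometry*, MSRI Publications 52, 2005.

[CS89] K. Clarkson and P. Shor. Applications of random sampling in computational geometry, II. *Discrete Comput. Geom.*, 1989.

[DGGT15] O. Devillers, M. Glisse, X. Goaoc and R. Thomasse. On the smoothed complexity of convex hulls. *SoCG*, 2015.

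[DRS10] J. De Loera, J. Rambau and F. Santos. *Triangulations: Structures for Algorithms and Applications*. Springer, 2010.

[Dwy91] R. Dwyer. Higher-dimensional Voronoi diagrams in linear expected time. *Discrete Comput. Geom.*, 1991.

[ELM+00] H. Edelsbrunner, X.-Y. Li, G. Miller, et al. Smoothing and cleaning up slivers. *STOC*, 2000.

[EPW90] H. Edelsbrunner, F. Preparata and D. West. Tetrahedrizing point sets in three dimensions. *J. Symbolic Comput.*, 1990.

[Eri05] J. Erickson. Dense point sets have sparse Delaunay triangulations. *Discrete Comput. Geom.*, 2005. arXiv:cs/0110030.

[ERV14] M. Englert, H. Röglin and B. Vöcking. Worst case and probabilistic analysis of the 2-Opt algorithm for the TSP. *Algorithmica*, 2014.

[ES86] H. Edelsbrunner and R. Seidel. Voronoi diagrams and arrangements. *Discrete Comput. Geom.*, 1986.

[GKS92] L. Guibas, D. Knuth and M. Sharir. Randomized incremental construction of Delaunay and Voronoi diagrams. *Algorithmica*, 1992.

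[HNU99] F. Hurtado, M. Noy and J. Urrutia. Flipping edges in triangulations. *Discrete Comput. Geom.*, 1999.

[HRS24] N. Haghtalab, T. Roughgarden and A. Shetty. Smoothed analysis with adaptive adversaries. *J. ACM*, 2024.

[KS06] J. Kelner and D. Spielman. A randomized polynomial-time simplex algorithm for linear programming. *STOC*, 2006.

[Law77] C. Lawson. Software for $C^1$ surface interpolation. In *Mathematical Software III*, 1977.

[MBB26] A. Mirfakhar, M.-F. Balcan and H. Beyhaghi. Efficient online proportional sampling with applications to smoothed online learning. arXiv:2607.10963, 2026.

[STT88] D. Sleator, R. Tarjan and W. Thurston. Rotation distance, triangulations, and hyperbolic geometry. *J. Amer. Math. Soc.*, 1988.

# Appendix

**Roadmap to the Appendix**

- Appendix A reduces adaptive adversaries to uniform samples.
- Appendix B proves the two lemmas of Section 4, two deterministic facts about packings, and the charging theorem.
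- Appendix C applies the volume budget in the cube.
- Appendix D constructs the weighted budget and analyzes the two Delaunay algorithms.

## A Reduction to Uniform Samples: Proof of Lemma 3.1

Let $(Y_j,W_j)_{j\ge1}$ be independent and uniform on $[0,1]^d\times[0,1]$, and process these pairs in order. If $t-1$ points have been accepted, accept $Y_j$ as $x_t$ when $W_j\le g_t(Y_j)/\sigma$. For $t>n$, use $g_t\equiv1$.

Conditionally on the past, each trial succeeds with probability exactly $1/\sigma$, and an accepted point has density $g_t$. Thus $x_1,\dots,x_n$ have the required law.

The number of successes in the first $N$ trials is binomial with mean at least $2n$. By the Chernoff bound, it is less than $n$ with probability at most $e^{-n/4}$. Take $U=\{Y_1,\dots,Y_N\}$. ∎

## B Charging Thin Simplices: Proof of Theorem 4.3

### B.1 The Volume of a Thick Simplex (Lemma 4.1)

Choose a major facet $f$ of $T$ whose opposite vertex $x$ is not in $Z(f)$. Let $h$ be the distance from $x$ to the hyperplane of $f$. Write the orthogonal projection of $x$ as $x'=\sum_i\beta_iv_i$ with $\sum_i\beta_i=1$.

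Let $f_i$ be the facet of $T$ obtained from $f$ by replacing $v_i$ with $x$. Its projection onto the hyperplane of $f$ has area $|\beta_i|\operatorname{area}f$. Projection does not increase area, and $f$ is major, so

$$|\beta_i|\le\frac{\operatorname{area}f_i}{\operatorname{area}f}\le\lambda .$$

Hence the convex body $\Pi=\Pi(f,h)$ contains both $x$ and $f$, and therefore contains $T$. Since $x\notin Z(f)$, we have $\mu(\Pi)>\eta$.

In the coordinates $(\beta_1,\dots,\beta_{D-1})$, the simplex $f$ has measure $1/(D-1)!$, and $f^\lambda$ lies in $[-\lambda,\lambda]^{D-1}$. Using $\operatorname{vol}T=h\operatorname{area}(f)/D$, we obtain

$$\operatorname{vol}\Pi\le2h\,(2\lambda)^{D-1}(D-1)!\operatorname{area}f=\kappa\operatorname{vol}T.\qquad∎$$

### B.2 The Size of a Closure (Lemma 4.2)

Closure is monotone and always contains $A$. It therefore suffices to consider sets $S$ of exactly $D+1$ sample points.

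Build $\operatorname{cl}(S)$ from $S\cup A$ by adding one point at a time. If $|\operatorname{cl}(S)|>k$, at least $s$ points are added. There are then distinct points $y_1,\dots,y_s\in U\setminus S$ with $y_j\in Z(f_j)$, where $f_j$ is spanned by $D$ points of

$$S\cup A\cup\{y_1,\dots,y_{j-1}\}.$$

Each of these sets has at most $k$ elements.

Describe such a sequence by the sample indices of $S$ and of $y_1,\dots,y_s$, together with the labels of the vertices of each $f_j$. There are at most $N^{D+1}(Nk^D)^s$ descriptions.

Fix one description, and reveal $S,y_1,\dots,y_s$ in this order. The zone $Z(f_j)$ is determined before $y_j$ is revealed, and $y_j$ is an independent sample from $\mu$. So all $s$ conditions hold with probability at most $\eta^s$. By the union bound, the failure probability is at most

$$N^{D+1}(Nk^D\eta)^s=N^{D+1}2^{-s}\le N^{-a}.\qquad∎$$

### B.3 Two Properties of Small Packings

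**Lemma B.1.** *A packing in $\mathbb R^D$ with at most $k$ vertices has at most $m=2k^{D-1}$ members.*

*Proof.* Fix a set $G$ of $D-2$ vertices of some member. Project orthogonally along the affine hull of $G$ onto a three-dimensional space, with $G$ sent to the origin. For each member whose vertex set contains $G$, the other three vertices span a simplicial cone. This cone cuts out a triangle on the unit sphere.

These spherical triangles have disjoint interiors. Indeed, near the centroid of $G$, each such member coincides with the product of its cone and the affine hull of $G$. Overlapping cones would therefore give overlapping members.

The corners of the triangles lie among at most $k$ points. The angles at any one point sum to at most $2\pi$, and each triangle has angle sum greater than $\pi$. So there are at most $2k$ triangles. Summing over the at most $k^{D-2}$ choices of $G$ proves the lemma. ∎

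**Lemma B.2.** *Let $\mathcal C$ be a packing with $1\le|\mathcal C|\le m$. Then some member has a major facet that is free in $\mathcal C$.*

*Proof.* Among all facets of all members, let $f^*$ have the largest area. Consider the lines perpendicular to $f^*$ through its points, all oriented the same way. Discard those that meet a face of dimension at most $D-2$ of some member. This removes a subset of $f^*$ of area zero.

On a remaining line, let $z$ be the last point of the compact set $\bigcup\mathcal C$. It lies on the boundary of a member, and hence in the relative interior of one of its facets $f$. If $f$ belonged to a second member, the two members together would contain a neighborhood of $z$, contradicting the choice of $z$. So $f$ is free in $\mathcal C$.

Thus the projections of the free facets cover $f^*$ up to area zero. There are at most $(D+1)m=\lambda$ free facets, so one of them has area at least $\operatorname{area}(f^*)/\lambda$. By the choice of $f^*$, that facet is major in its member. ∎

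### B.4 Completing the Proof

Assume the event of Lemma 4.2, and let $\mathcal F$ be any packing with vertices in $U\cup A$. Write $V(T)$ for the vertex set of $T$. Call a member *terminal* if it is thick or has a facet that is free in $\mathcal F$. There are at most $\operatorname{thick}(\mathcal F)+\operatorname{free}(\mathcal F)$ terminals.

Define a directed graph on $\mathcal F$. For each nonterminal $T$ and each major facet $f$ of $T$, draw an arc from $T$ to the other member with facet $f$. Terminals have no outgoing arcs. Every member is considered to reach itself.

**At most $m$ members reach any given member.** Suppose $T\to T'$ across $f$. The vertices of $f$ belong to $V(T')$. Since $T$ is thin, its remaining vertex lies in $Z(f)$. Whether that vertex is a sample point or an anchor, it belongs to $\operatorname{cl}(V(T'))$. Hence

$$\operatorname{cl}(V(T))\subseteq\operatorname{cl}(V(T')).$$

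By induction along paths, all members that reach a member $T_0$ have their vertices in $\operatorname{cl}(V(T_0))$. This set has at most $k$ points, so Lemma B.1 gives the claim.

**Every member reaches a terminal.** In a finite directed graph, every vertex reaches a strongly connected component $\mathcal C$ that no arc leaves. All members of $\mathcal C$ reach any one of them, so $|\mathcal C|\le m$.

Suppose $\mathcal C$ contains no terminal. Then each major facet of each of its members carries an arc, and this arc stays in $\mathcal C$. So no major facet is free in $\mathcal C$, contradicting Lemma B.2.

Now assign each member of $\mathcal F$ to a terminal that it reaches. Each terminal receives at most $m$ members, which proves Theorem 4.3. ∎

## C The Volume Budget: Proof of Theorem 5.1

Take $D=d$, and let $\mu$ be uniform on $[0,1]^d$. Fix a simplex $\Delta$ containing the cube in its interior, and let $A$ be its vertex set. Assume the event of Theorem 4.3.

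Let $\mathcal T$ triangulate a subset of $U$ with at least $d+1$ points. Place the anchors one at a time. Each anchor is an extreme point of $\Delta$, so it lies outside the hull built before it. We obtain a triangulation $\mathcal F\supseteq\mathcal T$ of $\Delta$. Its only vertices on the boundary of $\Delta$ are the anchors, so $\operatorname{free}(\mathcal F)=d+1$.

For each thick $T\in\mathcal F$, Lemma 4.1 gives

$$\eta<\mu(\Pi)\le\operatorname{vol}\Pi\le\kappa\operatorname{vol}T .$$

The members have disjoint interiors in $\Delta$, so $\operatorname{thick}(\mathcal F)\le\kappa\operatorname{vol}(\Delta)/\eta$. By Theorem 4.3 and (1),

$$|\mathcal T|\le|\mathcal F|\le m\left(\frac{\kappa\operatorname{vol}\Delta}{\eta}+d+1\right)=O\big(N\log^{d^2}N\big).\qquad∎$$

## D The Weighted Budget and Delaunay Algorithms (Section 6)

Take $D=d+1$ and $A=\emptyset$. Let $\mu$ be the law of $\hat x$ for $x$ uniform in $[0,1]^d$. The points whose lifts lie on a given hyperplane are contained in a sphere or a hyperplane of $\mathbb R^d$. So $\mu$ vanishes on hyperplanes, and Section 4 applies to $\hat U$.

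For $(x,y)\in\mathbb R^d\times\mathbb R$, let $q(x,y)=y-\|x\|^2$ be the height above the paraboloid. This function is concave.

### D.1 From Probability to Volume

**Lemma D.1.** *If a convex body $\Pi\subset\mathbb R^{d+1}$ contains a point $p$ with $q(p)=H>0$, then $\operatorname{vol}\Pi\ge H\mu(\Pi)/(d+1)$.*

*Proof.* Write $p=(x_0,y_0)$, and let $G=\{x\in[0,1]^d:\hat x\in\Pi\}$. The Lebesgue measure of $G$ is $\mu(\Pi)$. By convexity, the map

$$\Phi(x,\theta)=p+\theta(\hat x-p)$$

sends $G\times(0,1)$ into $\Pi$.

Along any ray from $p$, the function $q$ is concave and starts positive, so it vanishes at most once. Hence $\Phi$ is injective. The absolute value of its Jacobian determinant is

$$\theta^d\,\big|\,\|x\|^2-y_0-2\langle x,x-x_0\rangle\big|=\theta^d\big(H+\|x-x_0\|^2\big)\ge\theta^dH .$$

Integrating over $G\times(0,1)$ proves the lemma. ∎

### D.2 Lifted Packings: Proof of Theorem 6.1

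Let $\rho=N^{-(a+2)/d}$. The probability that two points of $U$ are within distance $\rho$ is at most $N^2(2\rho)^d=O(N^{-a})$. Assume that this does not happen, and that the event of Theorem 4.3 holds.

Put $h_0=\rho^2/4$. Every simplex with vertices in $\hat U$ lies in

$$\Omega=\{(x,y):x\in[0,1]^d,\ 0\le q(x,y)\le d\}.$$

Let $\nu$ be the measure on $\Omega$ with density $1/\max(q,h_0)$. The total budget is

$$\nu(\Omega)=1+\ln(d/h_0)=O(\log N).$$

**Part 1.** Let $T$ be a thick member of $\mathcal F$, and let $H=\max_Tq$. At the midpoint of an edge $\hat x\hat x'$ of $T$, the value of $q$ is $\|x-x'\|^2/4$. Thus $H\ge h_0$, and the density of $\nu$ on $T$ is at least $1/H$.

The body $\Pi$ from Lemma 4.1 contains $T$, so it contains a point of height $H$. Lemmas 4.1 and D.1 give

$$\nu(T)\ge\frac{\operatorname{vol}T}{H}\ge\frac{\operatorname{vol}\Pi}{\kappa H}\ge\frac{\mu(\Pi)}{\kappa D}>\frac{\eta}{\kappa D}.$$

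Since interiors are disjoint, $\operatorname{thick}(\mathcal F)\le\kappa D\,\nu(\Omega)/\eta$. Part 1 now follows from Theorem 4.3, equation (1), and $m=O(\log^dN)$.

**Part 2.** Let $P\subseteq U$ have at least $d+2$ points. By general position, the free facets of a triangulation of $\hat P$ are exactly the facets of $\operatorname{conv}\hat P$, and none of them is vertical. The lower facets project to a triangulation of $P$, and so do the upper facets.

For $d=2$, each of these has at most $2N$ triangles. For $d\ge3$, each has $O(N\log^{d^2}N)$ simplices on the event of Theorem 5.1, which we also assume. Since $d^2+d\le c_d$, Part 1 gives the claim. ∎

### D.3 Lawson's Algorithm: Proof of Theorem 6.2

Let $N=\lceil2\sigma n\rceil$. By Lemma 3.1, with probability $1-O(n^{-a})$ we have $P\subseteq U$ for a set $U$ that satisfies Theorem 6.1.

Lift each triangulation in an execution to the piecewise linear surface through the points $\hat P$. Flipping an illegal edge changes this surface only above the quadrilateral involved. By the lifting criterion for circumcircles, the flip replaces the two upper facets of the tetrahedron on the four lifted points by its two lower facets. The surface therefore only moves downward, and each flip sweeps out exactly one tetrahedron. These tetrahedra form a packing $\mathcal F$ with one member per flip.

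An upper facet of a member is the lift of a triangle that was either present initially or created by an earlier flip. In the second case it is also a facet of that earlier member. Likewise, a lower facet either survives to the end or is a facet of a later member. Hence all free facets come from the initial and final triangulations, and $\operatorname{free}(\mathcal F)\le4n$.

Part 1 of Theorem 6.1, with $c_2=10$, bounds the number of flips. Flips are reversible, so any two triangulations are joined through the Delaunay triangulation by a path of at most twice this length. ∎

### D.4 Incremental Construction: Proof of Theorem 6.3

As above, assume $P\subseteq U$ for a set $U$ that satisfies Theorem 6.1. Fix any ordering of $P$, and let $P_t$ be its first $t$ points.

Start with the simplex spanned by $\hat P_{d+2}$, and place the remaining lifted points in order. Each lies outside the previous hull, because lifted points are in convex position. This produces triangulations

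$$\mathcal F_{d+2}\subseteq\mathcal F_{d+3}\subseteq\dots\subseteq\mathcal F_n$$

of $\hat P_{d+2},\dots,\hat P_n$.

For $t\ge d+2$, each Delaunay simplex of $P_t$ lifts to a facet of $\operatorname{conv}\hat P_t$. By general position, this is a facet of a member of $\mathcal F_t\subseteq\mathcal F_n$. The single Delaunay simplex of $P_{d+1}$ lifts to a facet of the starting simplex.

The number of distinct Delaunay simplices over all prefixes is therefore at most $(d+2)|\mathcal F_n|$. By Part 2 of Theorem 6.1, this is $O(N\log^{c_d}N)=O(\sigma n\log^{c_d}(\sigma n))$. ∎
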